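# The School Bus Problem with Regret Minimization on Planar Graphs and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** In the School Bus Problem with Regret minimization, a given number of buses must bring all children to a school, and the goal is to minimize the largest detour suffered by a child. We consider buses of unlimited capacity whose number is part of the input. On trees, this problem has a polynomial time approximation scheme.

We show that it is NP-hard to approximate within a factor $n^{1/60}$ on planar graphs with $n$ vertices, even on subgraphs of the square grid with unit edge lengths. For points in the Euclidean plane, it is NP-hard to approximate within any constant. On graphs of bounded treewidth, we give a quasi-polynomial time approximation scheme. Hence, on every minor-closed class of graphs, the problem either has such a scheme or is NP-hard to approximate within a polynomial factor.

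**Keywords** Vehicle routing · Hardness of approximation · Planar graphs · Treewidth

## 1 Introduction

A child who rides a school bus travels further than a child who is driven to school directly. The difference is called the child's *regret*. Spada, Bierlaire and Liebling [18] proposed it as a measure of the quality of a bus service. A school district that owns a fixed fleet will want routes on which no child has a large regret.

Formally, an instance of the *School Bus Problem with Regret minimization* (SBP-R) consists of a connected undirected graph $G=(V,E)$ with $n$ vertices, lengths $d:E\to\mathbb Z_+$, a school $s\in V$, a set $W\subseteq V$ of children, and a number $N$ of buses. A solution consists of at most $N$ walks ending at $s$, with every child assigned to a walk that visits it. The regret of a child $w$ is the length of its ride minus the shortest-path distance $d(w,s)$. We minimize the maximum regret and denote the optimum by $OPT$. Throughout the paper, capacity is unlimited and $N$ is part of the input.

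Bock, Grant, Könemann and Sanità [6] began the study of approximation algorithms for SBP-R with a constant factor on trees. Road networks have cycles, however, and the usual models for them are planar graphs and the Euclidean plane. Routing problems are often much easier in these models than in general graphs. The Travelling Salesman Problem, for instance, has an approximation scheme in both [2, 15]. We ask how far beyond trees a good approximation for SBP-R can extend.

### 1.1 Our Results

Our main result is that SBP-R is NP-hard to approximate within a factor $n^{1/60}$ on planar graphs (Theorem 1). The hard instances are subgraphs of the square grid with unit lengths. For every fixed $\delta>0$, a polynomial lower bound persists on planar graphs when the algorithm may use $N^{1-\delta}$ additional buses (Corollary 1).

For points in the Euclidean plane, we show that SBP-R is NP-hard to approximate within any constant. It also has no $(\log n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial time algorithms (Theorem 2).

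On the positive side, a dynamic program gives a $(1+\varepsilon)$-approximation in time $n^{O(\log^2 n)}$ when $\varepsilon$ and the treewidth are fixed (Theorem 3). Together with Theorem 1, this yields a dichotomy for all minor-closed classes of graphs (Corollary 2).

We have not optimized the exponent $1/60$. We leave open whether the scheme of Theorem 3 can be made polynomial, and whether the Euclidean problem has a polylogarithmic approximation.

### 1.2 Related Work

For SBP-R on trees, the 13.5-approximation of [6] was improved to a polynomial time approximation scheme by Becker and Paul [4]. For general graphs, Friggstad and Swamy [11] gave an $O(N^2)$-approximation, proved APX-hardness, and showed that the configuration LP has integrality gap $\Omega(N)$. With $(1+\varepsilon)N$ buses, regret $O(OPT/\varepsilon^2)$ can be achieved in any graph. This follows from the bicriteria algorithm of Christalla and Traub [9, Theorem 1.4] and the splitting lemma of [11, Lemma 2.2].

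The companion problem fixes the regret and minimizes the number of buses. It has a constant factor approximation in general graphs [11], and Zhao and Xiao [19] recently obtained the factor 4 for unlimited capacity.

The closest lower bounds concern layered graphs. Dokka and Goerigk [10] showed that multi-level bottleneck assignment has no constant factor approximation unless P = NP. From their construction, Bhaskar et al. [5] derived a $\log^{1-\varepsilon}k$ lower bound for finding $k$ disjoint paths of least maximum length in an acyclic digraph, unless NP has quasi-polynomial time algorithms. These bounds carry over to SBP-R in general graphs by replacing vertex weights with pendant edges. They are not polynomial, and they do not apply to planar graphs. For planar and Euclidean instances we know of no earlier lower bound beyond strong NP-hardness.

Our planar reduction uses small-bias sets [1] and does not need the PCP theorem. Our Euclidean reduction starts from the representatives selection problem, whose hardness is due to Kasperski, Kurpisz and Zieliński [14]. The dynamic program uses the familiar technique of counting rounded partial routes along a shallow decomposition; see [4, 13].

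## 2 Preliminaries

We reverse all walks, so that a *route* starts at $s$. The regret of a route ending at $t$ is its length minus $d(s,t)$. Following [11], we assign to a traversal of the edge $uv$ from $u$ to $v$ the cost
$$\rho(u,v)=d(s,u)+d(uv)-d(s,v)\ \ge 0 .$$
The regret of a route is the sum of these costs, so it never decreases along the route (compare [6, Proposition 1]). Thus SBP-R asks for at most $N$ routes that cover $W$ and have the least possible maximum regret.

We may assume that a route follows shortest paths between the children assigned to it. In particular, subdividing edges does not change the problem.

We write $\langle\cdot,\cdot\rangle$ for the inner product over $\mathbb F_2$. We need the following result of Alon, Goldreich, Håstad and Peralta [1].

**Lemma 1** *Given $k\in\mathbb N$ and $\eta\in(0,1]$, one can construct in time polynomial in $k/\eta$ a multiset $\mathcal B$ of $O(k^2/\eta^2)$ vectors in $\mathbb F_2^k$ such that every nonzero $e\in\mathbb F_2^k$ satisfies*
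$$\bigl|\mathbb E_{r\in\mathcal B}\,(-1)^{\langle r,e\rangle}\bigr|\le\eta .$$

## 3 SBP-R on Planar Graphs

**Theorem 1** *It is NP-hard to approximate SBP-R within a factor $n^{1/60}$, even on subgraphs of the square grid with unit edge lengths.*

The difficulty is that two routes that cross in a planar graph share a vertex. There, a bus that is far behind schedule can exchange duties with a punctual one. We therefore build a reduction in which the buses never need to change their left-to-right order. It rests on three ideas.

- A long row of buses can be moved sideways as a whole, after which some buses leave the row by entering dead ends. One choice of displacement then acts on the entire row.
- Such deletions can steer a bus one position left or right, relative to a narrow zone in which it collects regret. The direction depends on parity tests for a formula.
- A satisfying assignment keeps every bus moving in one direction, so that it crosses the zone quickly. Without one, some bus moves like a random walk and stays quadratically longer.

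We first isolate this mechanism as a problem about a row of tokens, and then realize that problem in the grid.

### 3.1 The Row Deletion Problem

A number $m_0$ of *tokens* stand in a row, each with *load* zero. Positions are numbered from 0. An instance $I$ of *row deletion* consists of $m_0$ and a sequence of steps. If $m$ is the current length of the row, a step has one of two forms.

- A *charge step* is a set $S\subseteq\{0,\dots,m-1\}$. It adds one to the load of every token whose position is in $S$.
- A *deletion step* is a pair $(S,h)$ with $0\le h<m$, $S\subseteq\{0,\dots,m-1-h\}$ and $|S|<m$. We choose a *shift* $x\in\{0,\dots,h\}$, and the tokens at positions $S+x$ are removed. The others close up and keep their order.

The length of the row at each step does not depend on the shifts. A *play* is a choice of all shifts. Its cost is the largest load of any token, whether removed or not. Let $\mathrm{val}(I)$ be the least cost of a play, and let $H(I)$ be the sum of $h^2$ over all deletion steps.

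We reduce from monotone 1-in-3 SAT, which is NP-complete [12]. Here a formula $\Phi$ is a list of triples of variables, called clauses. It is satisfiable if some assignment makes exactly one variable in every clause true.

**Lemma 2** *Given $\Phi$ and an integer $L\ge2$, one can construct in time polynomial in $|\Phi|$ and $L$ an instance $I$ with $L^2$ charge steps and $m_0,H(I)\le|\Phi|^{O(1)}L^{14}$ such that:*

(i) *if $\Phi$ is satisfiable, then $\mathrm{val}(I)\le 4L+1$;*

(ii) *otherwise, $\mathrm{val}(I)\ge L^2/2$.*

*Proof* Let $\Phi$ have $c$ clauses, and number the three places in each clause by $0,1,2$. A vector $\sigma\in\{0,1,2\}^c$ picks one place in every clause. For any two occurrences $(i,a)$ and $(i',a')$ of the same variable, form the *test*
$$[\sigma_i=a]+[\sigma_{i'}=a']\in\mathbb F_2 ,$$
where brackets denote indicators. Let $e(\sigma)\in\mathbb F_2^q$ be the vector of all tests; we may assume $q\ge1$. Then $\Phi$ is satisfiable if and only if $e(\sigma)=0$ for some $\sigma$.

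Put
$$T=L^2,\qquad D=3cT,\qquad A=(D+2)^2 .$$
Apply Lemma 1 with $k=qT$ and $\eta=1/T$. Write the members of $\mathcal B$ as $r=(r_1,\dots,r_T)$ with $r_t\in\mathbb F_2^q$. Each test is a sum of functions of single coordinates of $\sigma$. We can therefore compute functions $f^r_{t,i}:\{0,1,2\}\to\mathbb F_2$ with
$$\langle r_t,e(\sigma)\rangle=\sum_{i=1}^c f^r_{t,i}(\sigma_i)\qquad\text{for all }\sigma. \tag{1}$$

*The row.* The row is a concatenation of *blocks*, one for each $r\in\mathcal B$. At any time, each block is cut from its left end into *cells*, indexed from 0. All cells of all blocks have the same odd length $Z$. The *offset* of a token is its signed distance from the middle position of its cell. Initially $Z=4T+1$, and each block has $5A$ cells. The cells with indices $2A+1,\dots,3A-1$ are called *active*.

*The steps.* There are $T$ rounds. Round $t$ has three parts.

1. For $i=1,\dots,c$ there is a deletion step with $h=2AZ$, which we call a *clause step*. For each block $r$, with $f=f^r_{t,i}$, the set $S$ contains cell $0$ if $f(0)=1$, cell $A$ if $f(1)\ne f(0)$, and cell $2A$ if $f(2)\ne f(1)$.
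2. A deletion step with $h=0$ removes the last two tokens of every cell of even index and the first two tokens of every cell of odd index. We decrease $Z$ by two. We call this the *drift step*.
3. A charge step charges the tokens that lie in active cells and have offset in $[-2L,2L]$.

Each block loses at most $D$ cells in total, so it always has at least $4A+1$ cells. Hence, for every shift, a shifted cell of $S$ stays inside its own block, and the steps are well defined. We have $m_0=O(|\mathcal B|AT)$ and $H(I)=O(cT\cdot A^2T^2)$. Both are at most $|\Phi|^{O(1)}T^7$.

*The effect on a token.* A token that survives a drift step keeps its cell index. Its offset changes by $+1$ if that index is even, and by $-1$ if it is odd.

Now consider a clause step with shift $x$. Call the translates by $x$ of cells $0$, $A$ and $2A$ the three *slots* of a block, whether or not they are deleted. The first slot always lies to the left of all active cells. Take a token in an active cell that lies in no slot, and suppose that exactly $a+1$ slots are to its left. We say that the token *reads* $a\in\{0,1,2\}$. By the choice of $S$, the number of deleted slots to its left is congruent to $f(a)$ modulo 2. Every slot has length $Z$, so we obtain:

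(∗) A token that reads $a$ keeps its offset, and its cell index decreases by a number congruent to $f(a)$ modulo 2.

In any play, the cell index of a token never increases, and it decreases by at most $D$ in total.

*Proof of* (i). Let $e(\sigma)=0$. In the $i$th clause step of every round, choose $x=(2-\sigma_i)AZ$. The slots are then the cells $(j+2-\sigma_i)A$ for $j=0,1,2$. Every token in an active cell therefore reads $\sigma_i$.

Fix a token. Since its cell index is monotone, it stays in active cells from its first charge to its last. By (∗) and (1), each round in this period preserves the parity of its cell index. So its offset changes in the same direction in all of these rounds. It is therefore charged at most once at each of the $4L+1$ offsets in $[-2L,2L]$.

*Proof of* (ii). Fix any play. Relative to the left end of a block, the slots are in the same places in all blocks. There are $D$ slots over all clause steps, and each meets at most two consecutive cells.

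Choose $u\in\{2A+1+D,\dots,3A-1\}$ such that no slot ever meets a cell with index in $[u-D,u]$. This is possible because at most $D(D+2)$ values are excluded, and there are $A-1-D>D(D+2)$ candidates.

In each block, follow the token that starts in cell $u$ with offset 0. Its cell index stays in $[u-D,u]$. Thus it remains in active cells and survives every clause step. Before the drift step of round $t$, its offset has absolute value at most $t-1$. That step only removes tokens whose offset has absolute value at least $2T-t$. So the token is never removed.

In each clause step, every slot lies entirely to the left or entirely to the right of the cells $u-D,\dots,u$. Hence the followed tokens of all blocks read the same value. Let $\sigma^t\in\{0,1,2\}^c$ be the vector of values read in round $t$. By (∗) and (1), the followed token of block $r$ has offset $(-1)^uX_t(r)$ after round $t$, where
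$$X_t(r)=\sum_{j=1}^t\xi_j(r),\qquad \xi_j(r)=(-1)^{\sum_{\tau\le j}\langle r_\tau,e(\sigma^\tau)\rangle}.$$
Since $\Phi$ is unsatisfiable, every $e(\sigma^\tau)$ is nonzero. For $j<j'$ we thus have $\xi_j(r)\xi_{j'}(r)=(-1)^{\langle r,e\rangle}$ for a nonzero vector $e\in\mathbb F_2^{qT}$ that does not depend on $r$. For a uniformly random $r\in\mathcal B$, Lemma 1 gives
$$\mathbb E\,X_t^2\le t+\frac{t(t-1)}{T}\le 2L^2 .$$
By Markov's inequality, $|X_t|\le2L$ with probability at least $1/2$. The followed token of a random block is therefore charged at least $T/2$ times in expectation. So some token has load at least $L^2/2$. □

### 3.2 Realizing Row Deletion in the Grid

We now represent tokens by buses. Moving a row sideways requires some slack, and a solution may use this slack to let buses meet. We limit the total number of meetings by a quantity that does not depend on the length of the row. Among sufficiently many copies of the row, one will then have to follow the rules.

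**Lemma 3** *Let $I$ be an instance of row deletion with $T\ge1$ charge steps. Put $k=5H(I)+1$ and $N=km_0$. In time polynomial in $N$ and the number of steps, one can construct an instance of SBP-R with $N$ buses and $OPT=2\,\mathrm{val}(I)$. Its graph is a subgraph of the square grid with unit lengths and $O(TN(N+T))$ vertices.*

*Proof* Place $k$ copies of the row side by side to obtain an instance $I'$ with $N$ tokens. If a step of $I$ has set $S$ and acts on a row of length $\bar m$, then in $I'$ it has set $\bigcup_{b=0}^{k-1}(S+b\bar m)$. The values $h$ are unchanged. Every play of $I$ gives a play of $I'$ of the same cost. Below, $m$ and $S$ refer to $I'$.

*The graph.* We say that the grid point $(X,Y)$ has *layer* $X+Y$ and *position* $X$. An edge to the next layer is *straight* if it preserves the position, and *slanted* if it increases the position by one. A *port* is a layer of our graph whose vertices have consecutive positions and are all children.

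Put $s$ at the origin. Begin with the part of the grid in which $X,Y\ge0$ and $X+Y\le N-1$. Its last layer has $N$ vertices and is the first port. For each step of $I'$ we append a gadget that leads from the current port to a new one. Number the positions of the current port $0,\dots,m-1$.

For a charge step $S$, continue every vertex of the port by two straight edges. *Mark* the vertices of the intermediate layer whose positions are in $S$.

For a deletion step $(S,h)$, let $m'=m-|S|$. The gadget has three parts.

1. *Expansion.* For $i=1,\dots,h$, add a layer with positions $0,\dots,m-1+i$, and join it to the previous layer by all available grid edges. Its children are at positions $i,\dots,m-1$. Call the last of these layers the *middle layer*; if $h=0$, the middle layer is the port itself. The vertices of the middle layer at positions $S+h$ are *dead ends*. They are children and receive no edges to the next layer.
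2. *Closing up.* Continue every other vertex $p$ of the middle layer by $a(p)$ slanted edges and then $|S|-a(p)$ straight edges, where $a(p)$ is the number of dead ends to its right. After $i$ edges, this path has position $\min\{p+i,\,p+a(p)\}$, which is strictly increasing in $p$. So the paths are disjoint. They end at consecutive positions, which we renumber $0,\dots,m'-1+h$.
3. *Contraction.* For $i=1,\dots,h$, add a layer with positions $i,\dots,m'-1+h$, and join it to the previous layer by all available grid edges. Its children are at positions $h,\dots,m'-1+i$.

The last layer of the gadget has $m'$ vertices and becomes the new port. The vertices of the final port also count as dead ends. There are then exactly $N$ dead ends.

Scale the drawing by $M=T+1$, so that all edges have length $M$. At every marked vertex, attach a pendant edge of length 1 with a child at its end. A marked vertex has only straight edges, so the pendant edge can be drawn in the direction of increasing $X$.

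There are $O(N+T)$ layers, each with at most $2N$ vertices. Subdividing the long edges therefore gives a unit grid subgraph of the stated size. We analyze the graph before subdivision. Each vertex in layer $\ell$ has distance $\ell M$ from $s$. Thus moving to the next layer has cost $\rho=0$, and moving to the previous layer has cost $2M$. Visiting a pendant child and returning has cost 2.

*From a play to routes.* Send one bus to each vertex of the first port, and identify buses with tokens. In a charge gadget, the buses go straight and visit the pendant children that they pass.

In a deletion gadget with shift $x$, let $y=h-x$. In expansion layer $i$, the buses occupy the $m$ consecutive positions starting at $\min\{i,y\}$. The buses that reach dead ends are exactly the tokens at positions $S+x$. In contraction layer $i$, the remaining buses occupy the $m'$ consecutive positions starting at $\max\{i,y\}$.

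All children are covered, and the regret of each bus is twice the load of its token. Hence $OPT\le2\,\mathrm{val}(I)<2M$.

*From routes to a play.* Consider a solution with maximum regret less than $2M$. No route moves to a previous layer, so no route visits two dead ends. There are therefore exactly $N$ routes, and each ends at its own dead end. The number of routes that visit a layer equals the number of dead ends in that layer or later ones. In particular, each vertex of a port or of a charge gadget lies on exactly one route. The regret of a route is thus at least twice the number of its marked vertices.

Ignore the pendant edges and everything before the first port. We decompose the multiset of traversed edges into new paths $Q_0,\dots,Q_{N-1}$. The path $Q_i$ starts at position $i$ of the first port. Between consecutive layers, the paths that have not ended receive the traversed edges from left to right, in order of index. Since edges do not cross, this is well defined, and in every layer the positions of the $Q_i$ are nondecreasing in $i$.

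Call $Q_i$ *crowded* if it shares a vertex with another $Q_j$. If $Q_i$ is not crowded, each of its vertices lies on only one route. It is then the path of an actual bus.

Paths do not meet in ports or charge gadgets. If two paths meet while closing up, they already meet in the middle layer. In an expansion or contraction layer, the number of paths exceeds the number of children by at most $h$. Since all children are visited, at most $2h$ paths share vertices in such a layer. A deletion gadget has $2h$ of these layers, so at most $4H(I)$ paths are crowded in total.

Define the *rank* of $Q_i$ in a layer as the number of paths of smaller index that visit this layer. In ports and charge gadgets, rank equals position, counted from the left end of the layer.

Consider the middle layer of a deletion step $(S,h)$. It is visited by $m$ paths, and all positions $h,\dots,m-1$ are occupied. For $a\in S$, the path that ends at the dead end $a+h$ therefore has rank
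$$a+x(a)\qquad\text{with}\qquad 0\le x(a)\le h. \tag{2}$$
Moreover, $x(a)$ is nondecreasing in $a$, because every position between two dead ends is occupied.

Assign the paths $Q_{bm_0},\dots,Q_{(b+1)m_0-1}$ to copy $b$. We claim that at a port of size $k\bar m$, the surviving paths of copy $b$ have ranks $b\bar m,\dots,(b+1)\bar m-1$. This holds at the first port. In a deletion step, an element $a\in S$ that comes from copy $b$ satisfies $b\bar m\le a\le(b+1)\bar m-1-h$. By (2), the corresponding dead end receives a path of copy $b$. All copies thus lose the same number of paths, and the claim follows by induction.

Call a copy *bad* if it contains a crowded path, or if in some deletion step $x(\cdot)$ is not constant on its part of $S$. By monotonicity, the latter happens to at most $h$ copies in one step. So at most $5H(I)<k$ copies are bad.

Take a copy that is not bad. Its constant values of $x(\cdot)$ form a play of $I$, and its paths move exactly as the tokens of that play. One of these paths contains at least $\mathrm{val}(I)$ marked vertices. It is the path of a bus, and that bus has regret at least $2\,\mathrm{val}(I)$. □

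### 3.3 Hardness of Approximation

*Proof of Theorem 1* Apply Lemmas 2 and 3. We obtain an instance with $N\le|\Phi|^{O(1)}L^{28}$ buses and $n\le|\Phi|^{O(1)}L^{58}$ vertices. If $\Phi$ is satisfiable, then $OPT\le8L+2$. Otherwise $OPT\ge L^2$. The ratio of these bounds is at least $L/10$.

Choose $L=|\Phi|^a$ for a sufficiently large constant $a$. The reduction then runs in polynomial time, $n\le L^{59}$, and $n^{1/60}<L/10$. □

The hardness does not depend on using exactly $N$ buses.

**Corollary 1** *For every $\delta\in(0,1)$ there is a $\beta>0$ such that, unless P = NP, no polynomial time algorithm for planar graphs always finds a solution with at most $N+N^{1-\delta}$ buses and regret at most $n^\beta\cdot OPT$. Here $OPT$ is the optimum for $N$ buses.*

*Proof* Let the instance above have $N_0$ buses. Take $K=N_0^{\lceil1/\delta\rceil}+1$ copies of it, identify their schools, and put $N=KN_0$. The graph is planar, its size is polynomial in $L$, and $N^{1-\delta}<K$.

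If $\Phi$ is satisfiable, then $OPT\le8L+2$. Suppose it is not, and consider a solution with at most $N+N^{1-\delta}$ routes and regret less than $L^2$. Since $L^2<2M$, each route stays in one copy. Some copy is then covered by at most $N_0$ routes, which contradicts the lower bound $L^2$ for that copy. The gap $L/10$ exceeds $n^\beta$ for a suitable $\beta>0$. □

## 4 SBP-R in the Euclidean Plane

In this section, the school and the children are $n$ points with integer coordinates, and distances are Euclidean.

**Theorem 2** *SBP-R in the Euclidean plane is NP-hard to approximate within any constant factor. For every $\varepsilon>0$, it has no quasi-polynomial time $(\log n)^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

The open plane has no dead ends, but we can still move a row of buses sideways. A step of width $r$, made while advancing a much larger distance $t$, causes regret of about $r^2/2t$. We force the whole row to step sideways and offer several opportunities to do so. Each opportunity is expensive in different parts of the row.

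In the *selection problem*, there are $J$ options, partitioned into $m$ nonempty groups, and $K$ resources. Each option uses a set of resources. A selection takes one option from every group. Its *congestion* is the largest number of selected options that use the same resource. Let $\kappa\le m$ be the least possible congestion. The next lemma is essentially from [14]. We include its short proof because we need the size bound.

**Lemma 4** *Given a 3-SAT formula $\Phi$ and an integer $k\ge2$, one can construct in time $|\Phi|^{O(k\log k)}$ a selection instance with $\kappa\le1$ if $\Phi$ is satisfiable, and $\kappa\ge k$ otherwise.*

*Proof* The PCP theorem and parallel repetition [3, 16] give, in time $|\Phi|^{O(\log k)}$, a graph with a nonempty set of admissible label pairs for each edge. If $\Phi$ is satisfiable, some labelling of the vertices is admissible on all edges. Otherwise, every labelling is admissible on less than a $1/k^2$ fraction of the edges.

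Make a group for every edge, with its admissible pairs as options. For every vertex $v$ and every $k$ options that give $v$ pairwise distinct labels, make a resource used by exactly these options.

A labelling that is admissible on all edges gives congestion at most 1. Conversely, a selection of congestion less than $k$ gives every vertex fewer than $k$ distinct labels. Choosing one of these at random for each vertex makes every edge admissible with probability at least $1/k^2$. So in that case $\Phi$ is satisfiable. □

**Lemma 5** *From a selection instance, one can construct in polynomial time a Euclidean instance of SBP-R with $\kappa/9-1/2\le OPT\le2\kappa+3$.*

*Proof* Number the options $1,\dots,J$ so that each group is an interval. Let $\gamma(j)$ be the number of groups contained in $\{1,\dots,j\}$. Put
$$Q=2mJ^2,\qquad P=4mQ,\qquad N=(2J+1)(K+1)P .$$

*The points.* Call the integers $1,\dots,N+m$ *lanes*. Split the first $N$ lanes into $2J+1$ consecutive *windows* of $(K+1)P$ lanes each. For $e=1,\dots,K$, the $(eP)$th lane of every window is a *center* of resource $e$. Let $Z_j$ be the set of all centers of resources used by option $j$. For a lane $i$, define
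$$g_j(i)=\min\Bigl\{m,\ 1+\frac{\mathrm{dist}(i,Z_j)}{Q}\Bigr\},\qquad t_j(i)=\sum_{j'=1}^{j}g_{j'}(i),$$
where the distance to the empty set is infinite. Then $1\le g_j(i)\le m$ and
$$|t_j(i)-t_j(i')|\le\frac JQ\,|i-i'| . \tag{3}$$

For $0\le j\le J$, let $p_{j,i}$ be the integer point $(2Q^2t_j(i),\,2Qi)$. The children are arranged in *fences* $0,\dots,J$. Fence $j$ is *full* if $j=0$ or $j$ is the last option of its group. It then consists of the $N$ points $p_{j,i}$ with $\gamma(j)+1\le i\le\gamma(j)+N$. Every other fence $j$ consists of the $N-1$ points $p_{j,i}$ with $\gamma(j)+2\le i\le\gamma(j)+N$. There are $N$ buses, and the school is at $(-\Lambda,0)$ with $\Lambda=(2Q(N+m))^2$.

A *hop* is a segment from one point $p_{j,i}$ to another point $p_{j',i'}$. Its *cost* $c\ge0$ is its length minus its gain in the first coordinate. Each point $p_{j,i}=(X,Y)$ has distance between $\Lambda+X$ and $\Lambda+X+1/2$ from the school. So the regret of a route differs from the total cost of its hops by at most $1/2$. Writing $r=|i'-i|$ and $\Delta=t_{j'}(i')-t_j(i)$, Pythagoras' theorem gives
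$$r^2=c\Bigl(\Delta+\frac{c}{4Q^2}\Bigr). \tag{4}$$

*Upper bound.* Take a selection of congestion $\kappa$. For $b=1,\dots,N$, bus $b$ passes through the points $p_{j,\,b+a_j}$ for $j=0,\dots,J$, where $a_j$ counts the selected options among $1,\dots,j$. This covers every fence.

A hop within one lane has cost zero. At a selected option $j$, a bus moves from some lane $i$ to lane $i+1$. By (3), this hop has $\Delta\ge g_j(i)/2$, and by (4) it costs at most $2/g_j(i)$. The hops of a bus with $g_j(i)=m$ thus cost at most 2 in total.

For each of its other lane changes, $i$ is within $mQ$ of a center in $Z_j$. The bus stays in $m+1$ consecutive lanes, and centers are at least $P$ apart, so this is always the same center. There are therefore at most $\kappa$ such hops, each of cost at most 2. Hence $OPT\le2\kappa+3$.

*Lower bound.* Consider any solution. We may assume that every route hops directly between the children assigned to it. Let $\lambda$ be the largest total cost of a route. It suffices to show that $\lambda\ge\kappa/9$, and for this we may assume $\lambda\le m$.

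First, every hop leads to a later fence. Suppose that a hop has $j'\le j$. If $r=0$, then $j'<j$ and the cost is at least $4Q^2>m$. If $r\ge1$, then $\Delta\le Jr/Q$ by (3), and (4) gives
$$r^2\le\frac{mJr}{Q}+\frac{m^2}{4Q^2}\le\frac r2+\frac1{16}.$$
Both cases are impossible.

Each route therefore serves exactly one child in every full fence. Every other fence is missed by exactly one route. Call a route *irregular* if it misses a fence, and *regular* otherwise. There are at most $J$ irregular routes.

Next, every hop has $\Delta\le mJ$, so $r\le2mJ$ by (4). A route has at most $J$ hops, and thus any two of its lanes differ by at most $Q$. In particular, it serves children in at most two windows. Fix a window in which no irregular route serves a child. Every irregular route lies entirely on one side of this window.

Let $a\ge m+1$ be a lane in the window. Let $n_j(a)$ be the number of regular routes whose child in fence $j$ has lane at most $a$. Fence $j$ has $a-\gamma(j)$ children in these lanes if it is full, and one fewer otherwise. The number of these children served by irregular routes does not depend on $a$, and it is the same for all full fences. Consequently,
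$$n_j(a)=a-y_j ,$$
where $y_j$ does not depend on $a$ and increases by exactly one from each full fence to the next.

In each group, select an option $j$ with $y_j>y_{j-1}$. For every selected $j$ and every $a$ as above, some route hops from a lane $i\le a$ in fence $j-1$ to a lane $i'>a$ in fence $j$. We say that this hop *crosses* $a$.

Some resource is used by at least $\kappa$ selected options. Let $z$ be its center in our window. For these options, consider the hops that cross one of $z,\dots,z+Q-1$. Such a hop starts in a lane $i$ within $Q$ of $z$, so $g_j(i)\le2$. By (3) it has $\Delta\le2+r/2$. Now (4) gives $r^2\le3rc$, that is, $c\ge r/3$. A hop of width $r$ crosses only $r$ values of $a$. These hops therefore have total cost at least $\kappa Q/3$.

The routes that contain them serve distinct children of fence 0, in lanes between $z-Q+1$ and $z+2Q-1$. There are fewer than $3Q$ such routes, so $\lambda\ge\kappa/9$. □

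*Proof of Theorem 2* Lemmas 4 and 5 give an instance of size $|\Phi|^{O(k\log k)}$ with $OPT\le5$ if $\Phi$ is satisfiable, and $OPT\ge k/9-1/2$ otherwise. Constant values of $k$ prove the first statement.

For the second, assume $\varepsilon<1$ and take $k=\lceil(\log|\Phi|)^{2/\varepsilon}\rceil$. The reduction runs in quasi-polynomial time, and $\log n\le k^{1+\varepsilon}$ for large formulas. Hence $(\log n)^{1-\varepsilon}=o(k)$, which is smaller than the gap. □

## 5 A Quasi-Polynomial Approximation Scheme for Bounded Treewidth

On graphs of bounded treewidth, the routes can be cut along small separators. It then suffices to record how many pieces join each pair of separator vertices at each approximate cost.

**Theorem 3** *For every fixed $w$ and $\varepsilon>0$, SBP-R with unlimited capacity on graphs of treewidth at most $w$ has a $(1+\varepsilon)$-approximation. Its running time is $n^{O(\log^2n)}$ times a polynomial in the input length.*

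*Proof* Assume $\varepsilon\le1$ and $N\le n$. Replace each edge by two opposite arcs with costs $\rho$. Add a loop of cost zero at every child. Add a new vertex $z$, with an arc of cost zero from every original vertex to $z$. We now seek $N$ walks from $s$ to $z$ that together use all loops. An unused bus takes the arc from $s$ to $z$. Some optimal solution uses each loop once and has at most $\mu=2n^2$ arcs in total, counted with multiplicity.

By [7, 8], we can compute a binary tree decomposition of $G$ of width $O(w)$ and depth $O(\log n)$. Add $s$ and $z$ to all bags, and attach each arc below a bag that contains its ends. This yields a rooted binary tree of depth $D=O(\log n)$ whose leaves are the arcs. For a node $x$, let $A_x$ be the set of arcs below it. Let $B_x$ consist of $s$, $z$, and the vertices incident with arcs both inside and outside $A_x$. Then $|B_x|=O(w)$.

Fix a guess $R>0$. We describe a test that succeeds if $OPT\le R$, and that returns a solution of regret at most $(1+\varepsilon)^2R$ whenever it succeeds. Put
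$$c(a)=\Bigl\lceil\frac{\mu\,\rho(a)}{\varepsilon R}\Bigr\rceil\ \text{ for each arc }a,\qquad \delta=\frac{\varepsilon}{2(D+1)},\qquad U=\frac{(1+\varepsilon)^2\mu}{\varepsilon}.$$
To *round* a nonnegative integer means to replace it by the least member of $\{0\}\cup\{\lfloor(1+\delta)^i\rfloor:i\ge0\}$ that is at least as large. Rounding increases a number by a factor of at most $1+\delta$. There are $O(\log^2n)$ rounded values up to $U$.

A *piece* at $x$ is a walk in $A_x$ with both ends in $B_x$, labelled by a rounded value of at most $U$. We define *valid* families of at most $\mu$ pieces recursively.

- At a leaf $a$, a valid family consists of copies of $a$, each labelled by the rounded value of $c(a)$. It must be nonempty if $a$ is a loop.
- At an inner node, take a valid family from each successor node. Concatenate their pieces into new pieces, using each exactly once. Label each new piece by the rounded sum of the labels of its parts.

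The *profile* of a family counts its pieces for every start, end and label. Each node has $n^{O(\log^2n)}$ possible profiles.

We compute the profiles of valid families from the leaves upwards, storing one family for each. At an inner node, the possible outcomes depend only on the two input profiles. We find them by consuming one input piece at a time. A state of this search records the counts of unused input pieces and the profile of the finished pieces. It also records the ends and the exact label sum of the piece under construction, and this sum is at most $U$. So there are $n^{O(\log^2n)}$ states.

The test succeeds if the root has a valid family that consists of $N$ walks from $s$ to $z$. Such a family uses every loop. Labels are upper bounds on $c$-costs, so every walk has regret at most $\varepsilon RU/\mu=(1+\varepsilon)^2R$.

Conversely, suppose that $OPT\le R$. Every walk of the optimal solution above has $c$-cost at most $\mu/\varepsilon+\mu$. At each node $x$, take the maximal subwalks of this solution that lie in $A_x$. Their ends are in $B_x$, and they are concatenations of the corresponding subwalks at the successor nodes. Their labels exceed their $c$-costs by a factor of at most $(1+\delta)^{D+1}\le1+\varepsilon$, and so are at most $U$. These families are valid, and the test succeeds.

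Run the test for $R=(1+\varepsilon)^i/5$, $i=0,1,\dots$, until it succeeds. This takes polynomially many runs. If $OPT=0$, the first run returns a regret less than 1, which is zero by integrality. Otherwise the regret is at most $(1+\varepsilon)^3OPT$. Rescaling $\varepsilon$ completes the proof. □

**Corollary 2** *Let $\mathcal G$ be a minor-closed class of graphs, and consider SBP-R with unlimited capacity on $\mathcal G$. If $\mathcal G$ excludes some planar graph, the problem has a quasi-polynomial time approximation scheme. Otherwise it is NP-hard to approximate within a factor $n^{1/60}$.*

*Proof* In the first case, $\mathcal G$ has bounded treewidth by a theorem of Robertson and Seymour [17], and Theorem 3 applies. In the second case, Theorem 1 applies. □
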